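# On the Hamiltonian condition in variable end-time problems for evolution equations: an Onsager-type threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study autonomous semilinear control problems in Hilbert space with free terminal time, finitely many smooth terminal constraints and initial state in the domain of the generator. The Hamiltonian is shown to satisfy the transversality condition at the initial time, for every $C_0$-semigroup. If the maximized Hamiltonian is of class $C^{2,1}$, the condition propagates, in a regularized form, along every extremal whose increments are $o(h^{1/3})$. The exponent is sharp: there is a real analytic problem with a $1/3$-Hölder strict local minimizer that violates the condition at the terminal time, where the costate is zero. For Hamiltonians of class $C^{1,1}$ the sharp exponent is $1/2$.

**Keywords:** optimal control, variable end-time, Hamiltonian, evolution equation, mild solution, Onsager exponent.

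## 1. Introduction

We determine how much regularity is needed for two classical facts to survive for an evolution equation $\dot x=Ax+f(x,u)$. The first is that the Hamiltonian is constant along an optimal process. The second is that its value is prescribed when the end-time is free.

The Hamiltonian contains the product $\langle p,Ax\rangle$, which usually has no direct meaning because trajectories are only continuous. One might expect both facts to hold whenever the product happens to be defined. This is false even for real analytic data, and the borderline is the Hölder exponent $1/3$.

For autonomous data that are smooth in the state, and for $x(0)\in D(A)$, we prove the following.

- The end-time condition always holds at the *initial* time (Theorem 2.1).
- It propagates to all times if the extremal has increments $o(h^{1/3})$ and the maximized Hamiltonian is $C^{2,1}$, or if the increments are $o(h^{1/2})$ and the Hamiltonian is $C^{1,1}$ (Theorem 2.2).
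- In tracking problems with skew-adjoint $A$, these become conditions on the target (Theorem 2.3). Both exponents are sharp, and the condition for $C^{1,1}$ Hamiltonians is necessary and sufficient (Theorem 2.4).
- For a class of systems with additive control, which includes semilinear wave equations in one and two space dimensions, regularity at the two ends suffices, even for bang-bang controls (Theorem 2.5).

The question comes from Ioffe (2005). When the data are measurable in time, the end-time condition cannot be obtained by rescaling time. Clarke, Loewen and Vinter (1988) and Clarke and Vinter (1989) stated it through essential values of the Hamiltonian; see Bettiol and Vinter (2024) and Bettiol, Rouot and Bruneau (2026) for recent work. Ioffe stated it through the coderivative of a continuation of the optimal trajectory. His formulation does not mention velocities, so it invites the question of what remains when there are none. We do not treat measurable time dependence or nonsmooth terminal sets here.

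The maximum principle for evolution equations is standard (Li and Yong, 1995; Fattorini, 1999). The versions of the end-time condition known to us rely on regularity that gives $\langle p,Ax\rangle$ a direct meaning, such as parabolic smoothing (Raymond and Zidani, 1999) or domain conditions (Fattorini, 1999, 2005; Kunisch and Wachsmuth, 2013). We know of no earlier sharp threshold or counterexample of the present kind.

Several ideas are borrowed.

- The exponent $1/3$ and its derivation from a cubic flux go back to Onsager (1949), Constantin, E and Titi (1994) and Duchon and Robert (2000). The critical class is that of Cheskidov et al. (2008).
- Our regularized Hamiltonian is a symmetric integrand in the sense of Russo and Vallois (1993).
- Time differences were used to prove regularity of controls by Ervedoza and Zuazua (2010).
- The counterexamples use functions that are nonconstant on a curve of critical points (Whitney, 1935; Kupka, 1965). The analytic one is modelled on the steady state of the dyadic model of turbulence (Cheskidov, Friedlander and Pavlović, 2007).

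All spaces are real separable Hilbert spaces. Solutions are mild solutions (Pazy, 1983), and $C$ denotes various constants.

## 2. Statement of the problem and the main results

Let $A$ generate a $C_0$-semigroup $S(t)$ on $X$, and let $U$ be a separable metric space. The problem is

$$(\mathbf P)\qquad
\begin{array}{ll}
\text{minimize}& J=\displaystyle\int_0^T L(x,u)\,dt+g_0(T,x(T)),\\[1mm]
\text{s.t.}& \dot x=Ax+f(x,u),\quad u(t)\in U,\quad x(0)=x_0,\\
& g_i(T,x(T))\le 0\ \ (1\le i\le l),\qquad g_i(T,x(T))=0\ \ (l<i\le m).
\end{array}$$

A *process* $(T,x,u)$ consists of $T>0$, a measurable control and its trajectory. An admissible process $(\bar T,\bar x,\bar u)$ is a *local minimizer* if it is optimal among admissible processes for which $|T-\bar T|$ and $\sup_{t\le T}|x(t)-\bar x(\min\{t,\bar T\})|$ are sufficiently small. We assume throughout:

$(\mathbf A_1)$ $f$ and $L$ are Fréchet differentiable in $x$, and $f,L,f_x,L_x$ are continuous. For $x$ in a bounded set and $u\in U$, these four maps are bounded and uniformly continuous in $x$, uniformly in $u$.

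$(\mathbf A_2)$ The functions $g_i$ are continuously differentiable.

Given $\lambda_0\ge0$, put
$$\mathcal H(x,p,u)=\langle p,f(x,u)\rangle-\lambda_0L(x,u),\qquad H(x,p)=\sup_{u\in U}\mathcal H(x,p,u).$$
An *extremal* is a process together with $\lambda_0$ and a function $p$ such that
$$\dot p=-A^*p-\mathcal H_x(x,p,u),\qquad \mathcal H(x,p,u)=H(x,p)\ \text{ a.e.}$$
We write $z=(x,p)$.

Call a time $t$ *classical* if $x(t)\in D(A)$ and $t<T$, or if $p(t)\in D(A^*)$ and $t>0$. When $S$ is a group, the restrictions $t<T$ and $t>0$ are dropped. At a classical time the full Hamiltonian is
$$\mathbf H(t)=\langle p(t),Ax(t)\rangle+H(z(t))\qquad\text{or}\qquad \mathbf H(t)=\langle A^*p(t),x(t)\rangle+H(z(t)).$$

For arbitrary $t\in[0,T-h]$ we use the regularization
$$E_h(t)=\frac1{2h}\big\langle p(t)+p(t+h),\,x(t+h)-x(t)\big\rangle-\frac{\lambda_0}h\int_t^{t+h}L(x,u)\,ds .$$
We say that the Hamiltonian is *conserved with value* $\mu$ if $\sup_t|E_h(t)-\mu|\to0$ as $h\downarrow0$. By Proposition 3.1 below, this implies $\mathbf H(t)=\mu$ at every classical time.

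**THEOREM 2.1** *Let $(\bar T,\bar x,\bar u)$ be a local minimizer in $(\mathbf P)$. There is a nonzero $(\lambda_0,\dots,\lambda_m)$, with $\lambda_i\ge0$ for $i\le l$ and $\lambda_i=0$ for inactive inequalities, such that the following holds. Define $\mu$ and the terminal value of the costate by*
$$(\mu,-p(\bar T))=\sum_i\lambda_i\nabla g_i(\bar T,\bar x(\bar T)).$$

*(a) The process, together with $\lambda_0$ and $p$, is an extremal.*

*(b) If $x_0\in D(A)$, then $\mathbf H(0)=\mu$.*

*(c) If there are continuous functions $a_i$ on $\mathbb R\times X$ with $\langle\nabla_xg_i(T,x),Ax\rangle=a_i(T,x)$ for $x\in D(A)$, then*
$$H(z(\bar T))-\sum_i\lambda_ia_i(\bar T,\bar x(\bar T))=\mu .$$

Part (a) is the usual maximum principle, and (c) is what continuation beyond $\bar T$ gives for regular terminal data. Part (b) needs no regularity at the terminal time. The next theorem says when it can be carried there.

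For $k\in\{2,3\}$, call $H$ *$k$-smooth along the extremal* if it is of class $C^{k-1,1}$ on a neighborhood of $z([0,T])$.

**THEOREM 2.2** *Let $H$ be $k$-smooth along an extremal, and suppose that*
$$\int_0^{T-h}|z(t+h)-z(t)|^k\,dt=o(h).\tag{1}$$
*Then the oscillation of $E_h$ on $[0,T-h]$ tends to zero. In particular, for the extremal of Theorem 2.1 with $x_0\in D(A)$, the Hamiltonian is conserved with value $\mu$.*

*If $S$ is a group, (1) holds as soon as, at one time $t_0$,*
$$|S(h)x(t_0)-x(t_0)|+|S^*(h)p(t_0)-p(t_0)|=o(h^{1/k}).\tag{2}$$

*If (1), or (2) for a group, holds only along a sequence $h\downarrow0$, then $\mathbf H$ still takes the same value at all classical times.*

To obtain conditions on the data, consider the tracking problem
$$(\mathbf P_0)\qquad\text{minimize}\quad \int_0^TL(x,u)\,dt+\frac M2|x(T)-x_1|^2 ,\qquad M>0,$$
with the same dynamics and no terminal constraints. Here $\lambda_0=1$, $p(\bar T)=M(x_1-\bar x(\bar T))$ and $\mu=0$. Set
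$$\omega(h)=|S(h)x_1-x_1|.$$
We shall refer to the following growth condition.

$(\mathbf G)$ There is $c_0>0$ such that $J\ge\bar J+c_0|x(\bar T)-\bar x(\bar T)|^2$ for all processes on $[0,\bar T]$ with $x$ uniformly close to $\bar x$. Here $\bar J$ is the cost of the minimizer.

It holds automatically if $f$ is affine and $U$ and $L$ are convex.

**THEOREM 2.3** *Let $A$ be skew-adjoint and $x_0\in D(A)$. Consider a local minimizer in $(\mathbf P_0)$, with $H$ $k$-smooth along its extremal.*

*(a) If $\liminf_{h\downarrow0}\omega(h)^k/h=0$ and $\bar T$ is classical, then $\mathbf H(\bar T)=0$.*

*(b) If $k=3$, $\omega(h)=o(h^{1/3})$ and $(\mathbf G)$ holds, then the Hamiltonian is conserved with value $0$.*

By the spectral theorem, $\omega(h)=o(h^{1/k})$ whenever $x_1\in D(|A|^{1/k})$.

For the converse, let $A_0$ be skew-adjoint on $Y$ and let $\xi_1\in Y$. A *model problem* is a problem $(\mathbf P_0)$ in $X=\mathbb R\times Y$ with
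$$A(\tau,\xi)=(0,A_0\xi),\qquad f(x,u)=(1,u),\qquad x_0=0,\qquad x_1=(\pi/2,\xi_1),$$
and with $U$ a closed ball in $Y$. We call it *anomalous* if it has a process with $\bar T=\pi/2$ such that:

- it is the unique minimizer among all processes with $T\le2$, and it satisfies $(\mathbf G)$;
- $\bar x(\bar T)=x_1$, so that $p(\bar T)=0$ and $\bar T$ is classical;
- nevertheless, $\mathbf H(\bar T)\ne0$.

**THEOREM 2.4** *(a) For every $A_0$ and $\xi_1$ with $\liminf_{h\downarrow0}\omega(h)^2/h>0$, there is an anomalous model problem with $H$ $2$-smooth along the extremal.*

*(b) For every $A_0$ and $\xi_1$ with $\omega(h)\asymp h^\alpha$ as $h\downarrow0$, where $0<\alpha\le1/3$, there is an anomalous model problem with $H$ $3$-smooth along the extremal.*

*(c) There is an anomalous model problem in which $L$ is real analytic, $H$ is real analytic near the extremal, and the extremal is $1/3$-Hölder. In this problem $\omega(h)\asymp h^{1/3}$ and $x_1\in D(|A|^\alpha)$ for all $\alpha<1/3$.*

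Thus the hypothesis on the target in Theorem 2.3(a) is necessary and sufficient for $k=2$. For $k=3$ we prove this for targets with a power modulus. By (c), no further smoothness of the data lowers the exponent, and $o$ cannot be replaced by $O$ in (1).

**REMARK 2.1** Targets as in (b) exist for the wave and Schrödinger generators with Dirichlet conditions on any bounded domain. By Weyl's law one can choose orthonormal modes $e_j$ whose frequencies $\nu_j$ satisfy $2\le\nu_{j+1}/\nu_j\le C$. Then $\xi_1=\sum\nu_j^{-\alpha}e_j$ has $\omega(h)\asymp h^\alpha$. Remark 5.1 gives an anomalous problem for the transport equation with a local cost and a target that has a single jump.

**REMARK 2.2** In the problems of Theorem 2.4, every continuation $y$ of $\bar x$ satisfies $|y(t)-y(\bar T)|/|t-\bar T|\to\infty$ as $t\to\bar T$. Hence the coderivative of $y$ at $\bar T$, evaluated at $p(\bar T)=0$, is the whole real line. A literal transcription of Ioffe's condition therefore gives no information, while Theorem 2.1(b) still gives an equation.

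**REMARK 2.3** The assumption $x_0\in D(A)$ cannot simply be dropped. Let $A$ be skew-adjoint, $f=0$, $L\equiv\ell$, $x_0=S(-1)x_1$, and let $\omega(h)^2\ge|h|$ near zero. Then $T=1$ is locally optimal whenever $|\ell|\le M/2$, and $\mathbf H\equiv-\ell$.

For bang-bang controls $H$ is not smooth, and a different mechanism takes over. Fix $\nu$ in the resolvent set of $A$ and put $|x|_{-1}=|(\nu-A)^{-1}x|$.

$(\mathbf A_3)$ $f=f_1(x)+f_2(u)$ and $L=L_1(x)+L_2(u)$, and for $x,\,x+y$ in a bounded set,
$$|f_1(x+y)-f_1(x)-f_1'(x)y|\le C|y||y|_{-1},\qquad L_1(x+y)-L_1(x)-L_1'(x)y\ge-C|y||y|_{-1}.$$

**THEOREM 2.5** *Assume $(\mathbf A_3)$. Along every extremal for which $0$ and $T$ are classical, the Hamiltonian is conserved with value $\mathbf H(0)=\mathbf H(T)$.*

For example, consider $y_{tt}=\Delta y-\sigma(y)+u$ with Dirichlet conditions on a bounded domain of dimension at most two. Let $\sigma\in C^2$ have bounded first and second derivatives, let $U$ be bounded in $L^2$, and take $X=H_0^1\times L^2$. The inequality $\|y\|_{L^4}^2\le C\|y\|_{H^1}\|y\|_{L^2}$ gives the first estimate in $(\mathbf A_3)$. So the Hamiltonian is conserved along every time-optimal extremal joining two points of $D(A)$.

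## 3. An auxiliary identity

We shall use the duality formula for mild solutions, which follows from Fubini's theorem. If $\dot y=Ay+a$ and $\dot q=-A^*q-b$ with $a,b\in L^1$, then $\langle q,y\rangle$ is absolutely continuous and
$$\frac d{dt}\langle q,y\rangle=\langle q,a\rangle-\langle b,y\rangle .\tag{3}$$

Fix an extremal, and write $f(t)$, $L(t)$, $\mathcal H_x(t)$ for the values along it. Then $E_h=\frac12(E_h^++E_h^-)$, where
$$hE_h^+(t)=\langle p(t),x(t+h)-x(t)\rangle-\lambda_0\int_t^{t+h}L\,ds$$
and $E_h^-$ is defined in the same way with $p(t+h)$ in place of $p(t)$.

**PROPOSITION 3.1** *If $x(t)\in D(A)$ and $t<T$, then $E_h^\pm(t)\to\mathbf H(t)$. If $p(t)\in D(A^*)$ and $t>0$, then $E_h^\pm(t-h)\to\mathbf H(t)$. For a group, the first conclusion holds at every classical $t<T$ and the second at every classical $t>0$.*

*Proof.* Let $s=t$ or $s=t-h$, as appropriate. We have
$$x(s+h)-x(s)=(S(h)-I)x(s)+\int_s^{s+h}S(s+h-r)f(r)\,dr .$$
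The function $f$ is bounded, and $S^*(s+h-r)p(t)-p(r)\to0$ uniformly in $r\in[s,s+h]$. Together with the maximum condition, this shows that one of the two numbers $E_h^\pm(s)$ equals
$$\frac1h\langle p(t),(S(h)-I)x(s)\rangle+\frac1h\int_s^{s+h}H(z(r))\,dr+o(1).$$

The second term tends to $H(z(t))$. The first tends to $\langle A^*p(t),x(t)\rangle$ if $p(t)\in D(A^*)$, and to $\langle p(t),Ax(t)\rangle$ if $x(t)\in D(A)$ and $s=t$. In the remaining case $S$ is a group and $x(s)=S(-h)x(t)+O(h)$. The limit is again $\langle p(t),Ax(t)\rangle$, because $(S^*(h)-I)p(t)\to0$.

Finally,
$$E_h^-(s)-E_h^+(s)=h^{-1}\langle p(s+h)-p(s),\,x(s+h)-x(s)\rangle\to0,$$
since in each case one factor is $O(h)$ and the other is $o(1)$. ∎

Define the excess
$$e(t,s)=\mathcal H(x(t),p(t),u(t))-\mathcal H(x(s),p(t),u(s))+\langle\mathcal H_x(t),x(s)-x(t)\rangle .$$

**PROPOSITION 3.2** *The functions $E_h^\pm$ are absolutely continuous, and for almost every $t$*
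$$h\dot E_h^+(t)=-e(t,t+h),\qquad h\dot E_h^-(t)=e(t+h,t).\tag{4}$$
*If $H$ is differentiable along the extremal, then, with $z=z(t)$ and $z'=z(t+h)$,*
$$h\dot E_h(t)=H(z')-H(z)-\tfrac12\langle\nabla H(z)+\nabla H(z'),\,z'-z\rangle .\tag{5}$$

*Proof.* Primes denote values at $t+h$. The equations are autonomous, so (3) applies to all four products of $p,p'$ with $x,x'$. Thus
$$h\dot E_h^+=\langle p,f'-f\rangle-\langle\mathcal H_x,x'-x\rangle-\lambda_0(L'-L),$$
$$h\dot E_h^-=\langle p',f'-f\rangle-\langle\mathcal H'_x,x'-x\rangle-\lambda_0(L'-L).$$
These are the formulas (4).

For almost every $t$, the function $H-\mathcal H(\cdot,\cdot,u(t))$ attains its minimum, zero, at $z(t)$. Hence $\nabla H(z)=(\mathcal H_x,f)$ and $\lambda_0L=\langle p,f\rangle-H(z)$. Substituting these relations and their primed versions into the mean of the two formulas gives (5). ∎

The right side of (5) is the error of the trapezoidal rule. This is the source of the exponent $1/3$.

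## 4. An auxiliary problem

Let $S_0$ be the unitary group generated by $A_0$, and put $w=S_0(-\pi/2)\xi_1$.

**PROPOSITION 4.1** *Let $R:\mathbb R\times Y\to\mathbb R$ have a gradient that is Lipschitz on bounded sets. Suppose there is a continuous $\psi$ with $c=\int_0^{\pi/2}\psi\,dt\neq0$ such that*
$$R\big(t,\,S_0(t-h)(w\sin t+\eta)\big)=h\psi(t)+O(h^2+|\eta|^2)\tag{6}$$
*uniformly for $t\in[0,2]$, small $|h|$ and bounded $\eta$. Let $U$ be the ball of radius $|w|+1$ about the origin, and set*
$$L=\tfrac12|u|^2-\tfrac12|\xi|^2+\varepsilon R(\tau,\xi)+\ell,\qquad \ell=\tfrac12|w|^2-\varepsilon c .$$
*For small $\varepsilon>0$ and large $M$ the model problem is anomalous, with $\mathbf H(\bar T)=\varepsilon c$. Near the extremal, $H$ is the sum of $-\varepsilon R$ and a quadratic polynomial.*

*Proof.* The candidate is
$$\bar\tau(t)=t,\qquad\bar\xi(t)=S_0(t)w\sin t,\qquad\bar u(t)=S_0(t)w\cos t,\qquad \bar T=\pi/2 .$$

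Fix $\delta\in(0,0.4]$ such that $\delta^2|w|^2\le2$ and (6) holds for $|h|\le\delta$. Take any process with $T=\pi/2+h$, $|h|\le\delta$. Define $y$ and $\eta$ by
$$\xi(t)=S_0(t-h)y(t),\qquad y(t)=w\sin t+\eta(t).$$
Then $\eta(0)=0$, $|\dot y|=|u|$, and $\eta$ is bounded independently of the process. The terminal cost equals $\frac M2(h^2+|y(T)-w|^2)$. Since $y(T)-w=\eta(T)-(1-\cos h)w$, it is at least $\frac M4(h^2+|\eta(T)|^2)$.

Next,
$$\tfrac12|\dot y|^2-\tfrac12|y|^2=\tfrac12|w|^2\cos2t+\frac d{dt}\big(\langle w,\eta\rangle\cos t\big)+\tfrac12|\dot\eta|^2-\tfrac12|\eta|^2 .$$
The first two terms on the right integrate to $-\frac h2|w|^2+O(h^2+|\eta(T)|^2)$. By (6),
$$\int_0^TR\,dt=ch+O\Big(h^2+\int_0^T|\eta|^2dt\Big).$$
The constant $\ell$ contributes $\ell\pi/2+\ell h$. By the choice of $\ell$, the terms linear in $h$ cancel. The candidate has cost $\bar J=\ell\pi/2$, so
$$J-\bar J\ge\tfrac12\int_0^T|\dot\eta|^2dt-(\tfrac12+C\varepsilon)\int_0^T|\eta|^2dt+(\tfrac M4-C)\big(h^2+|\eta(T)|^2\big),$$
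with $C$ independent of $M$ and of $\varepsilon\le1$.

Wirtinger's inequality, applied to $\eta(t)-(t/T)\eta(T)$ with $T\le2$, gives
$$\int_0^T|\eta|^2dt\le\tfrac12\int_0^T|\dot\eta|^2dt+12|\eta(T)|^2 .$$
Hence, for $C\varepsilon\le1/4$ and large $M$,
$$J-\bar J\ge\tfrac18\int_0^T|\dot\eta|^2dt+h^2+|\eta(T)|^2 .$$

If instead $T\le2$ and $|h|>\delta$, the integral cost is bounded below independently of $M$, and the terminal cost is at least $M\delta^2/2$. Thus, for large $M$, the candidate is the unique minimizer among processes with $T\le2$, and $(\mathbf G)$ holds.

The candidate ends at $x_1$, so $p(\bar T)=0$. By (6), $R(x_1)=0$. Therefore
$$\mathbf H(\bar T)=-\min_uL(x_1,u)=\tfrac12|w|^2-\ell=\varepsilon c .$$

Finally, write $p=(p_\tau,p_\xi)$. The control $\bar u$ is interior to $U$, so the maximum condition of Theorem 2.1(a) gives $p_\xi=\bar u$. Near the extremal we thus have
$$H=p_\tau+\tfrac12|p_\xi|^2+\tfrac12|\xi|^2-\varepsilon R-\ell .\qquad∎$$

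Functions satisfying (6) will come from the following statement.

**PROPOSITION 4.2** *Let $\Gamma:I\to Y$ be continuous on a compact interval $I$.*

*(a) If $|t-s|\le C|\Gamma(t)-\Gamma(s)|^2$, there is a function $K$ on $Y$ with Lipschitz gradient such that $K(\Gamma(t))=t$ and $\nabla K(\Gamma(t))=0$ for all $t \in I$.*

*(b) If $|\Gamma(t)-\Gamma(s)|^\beta\asymp|t-s|$ for some $\beta\ge3$, there is a function $K$ with the same values and gradients on $\Gamma(I)$ that is of class $C^{2,1}$ on bounded sets.*

*Proof.* The extension theorem of Wells (1973) includes the following statement. If a function $\kappa$ on a subset of a Hilbert space satisfies $|\kappa(a)-\kappa(b)|\le C|a-b|^2$, then it has an extension with Lipschitz gradient, and this gradient vanishes on the subset. This gives (a).

For (b) we use inverse distance weighting (Shepard, 1968). Fix $q>2\beta$. For $\xi\notin\Gamma(I)$, put $r(t)=|\xi-\Gamma(t)|$ and
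$$K(\xi)=\int_It\,r(t)^{-q}dt\Big/\int_Ir(t)^{-q}dt .$$
On the curve put $K(\Gamma(t))=t$.

Let $\xi$ range over a fixed ball, and let $d=\min r=r(t_0)>0$. Since $|\Gamma(t)-\Gamma(t_0)|\le2r(t)$, we have $|t-t_0|\le Cr(t)^\beta$. So the set $\{r\le s\}$ has measure at most $Cs^\beta$. Summing over dyadic values of $s$ gives
$$\int_Ir^{-q'}dt\le Cd^{\beta-q'}\qquad\text{for every }q'>\beta .$$
Also, $r\le2d$ on an interval of length at least $d^\beta/C$. Hence the denominator of $K$ is at least $d^{\beta-q}/C$.

Keep $t_0$ fixed while differentiating in $\xi$, and use $\|D^jr^{-q}\|\le Cr^{-q-j}$. The $j$-th derivative of the denominator is $O(d^{\beta-q-j})$. The $j$-th derivative of $\int_I(t-t_0)r^{-q}dt$ is $O(d^{2\beta-q-j})$. The quotient rule gives
$$\|D^j(K-t_0)(\xi)\|\le Cd^{\beta-j},\qquad j=0,1,2,3.\tag{7}$$

The case $j=0$ implies $|K(\xi)-t|\le C|\xi-\Gamma(t)|^\beta$ for all $t\in I$, so $\nabla K=0$ on the curve. The case $j=1$ then shows that $D^2K$ exists and vanishes on the curve. On a segment that misses the curve, $D^2K$ is Lipschitz by the case $j=3$. If a segment meets the curve, the case $j=2$ bounds $\|D^2K\|$ at both endpoints by a constant times the length of the segment. ∎

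## 5. Proofs of the main theorems

**Step 1: The initial time (Theorem 2.1).** Adjoin time and the running cost to the state. Their costates are the constants $-\mu$ and $-\lambda_0$. We may therefore assume that $L=0$, that $g_i=g_i(x)$, and that (b) and (c) are to be proved with $\mu=0$. After dropping inactive inequalities and shifting $g_0$, the map $g=(g_0,\dots,g_m)$ vanishes at $\bar x(\bar T)$.

Define $P(s):X\to\mathbb R^{m+1}$ by requiring that $-P(s)^*\lambda$ solve the adjoint equation with terminal value $-g'(\bar x(\bar T))^*\lambda$, for every $\lambda$. The map $P$ is continuous in norm.

Suppose that $x$ is a trajectory on $[\sigma,\bar T]$ with $x(\sigma)-\bar x(\sigma)=O(\varepsilon)$, and that its control $u$ equals $\bar u$ outside a set of measure $O(\varepsilon)$. Gronwall's inequality gives $x-\bar x=O(\varepsilon)$. Then (3) and $(\mathbf A_1)$ give
$$g(x(\bar T))=P(\sigma)\big(x(\sigma)-\bar x(\sigma)\big)+\int_\sigma^{\bar T}P(s)\big[f(\bar x,u)-f(\bar x,\bar u)\big]ds+o(\varepsilon).\tag{8}$$

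Under the hypothesis of (c), every trajectory satisfies
$$\frac d{dt}g(x(t))=a(x)+g'(x)f(x,u),\qquad a=(a_0,\dots,a_m).\tag{9}$$
Indeed, this is clear for classical solutions of $\dot x=Ax+F(t)$, and its integrated form passes to mild solutions by approximation.

Let $\mathcal K\subset\mathbb R^{m+1}$ be the convex cone generated by the following vectors, where $v\in U$:

- the coordinate vectors $e_0,\dots,e_l$;
- $P(s)[f(\bar x(s),v)-f(\bar x(s),\bar u(s))]$, where $s\in(0,\bar T)$ is a Lebesgue point of $f(\bar x,\bar u)$;
- $\alpha(v)=P(0)[Ax_0+f(x_0,v)]$;
- $\beta(v)=a(\bar x(\bar T))+g'(\bar x(\bar T))f(\bar x(\bar T),v)$.

If the hypothesis of (b) fails, put $\alpha=0$ and omit the operations at the initial end below. Do the same with $\beta$ and the terminal end if the hypothesis of (c) fails.

Choose a sequence $\varepsilon\downarrow0$ along which
$$\frac1\varepsilon\int_0^\varepsilon\alpha(\bar u(s))\,ds\to\bar\alpha,\qquad \frac1\varepsilon\int_{\bar T-\varepsilon}^{\bar T}\beta(\bar u(s))\,ds\to\bar\beta .$$
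Both limits belong to the closure of $\mathcal K$. We claim that $\bar\alpha+\bar\beta\notin\operatorname{int}\mathcal K$.

Suppose otherwise. Using barycentric coordinates in a simplex contained in $\mathcal K$, we find finitely many generators $k_j$ and nonnegative affine functions $\theta_j$ on a ball $|\zeta|\le r$ such that
$$\sum_j\theta_j(\zeta)k_j=\bar\alpha+\bar\beta+\zeta .$$
Modify $\bar u$ as follows.

1. For each generator of the second type, replace $\bar u$ by $v$ on an interval of length $\varepsilon\theta_j$ just after $s$. Intervals with the same $s$ are placed consecutively.
2. Delete $[0,\varepsilon]$. In its place put, for each generator $\alpha(v)$, an interval of length $\varepsilon\theta_j$ with control $v$.
3. Delete $[\bar T-\varepsilon,\bar T]$. In its place put, for each generator $\beta(v)$, an interval of length $\varepsilon\theta_j$ with control $v$.

Because the system is autonomous, this defines a process. It tends to the minimizer as $\varepsilon\to0$, and its endpoint depends continuously on $\zeta$.

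Since $x_0\in D(A)$, the state after the new initial intervals is
$$x_0+\varepsilon\sum\theta_j[Ax_0+f(x_0,v_j)]+o(\varepsilon),$$
the sum being over those intervals. On the other hand,
$$\bar x(\varepsilon)=x_0+\varepsilon Ax_0+\int_0^\varepsilon S(\varepsilon-s)f(x_0,\bar u(s))\,ds+o(\varepsilon).$$
Moreover $P(\varepsilon)S(\varepsilon-s)\to P(0)$ in norm, uniformly in $s\in[0,\varepsilon]$, because $S^*$ is strongly continuous and $P$ has finite rank.

Apply (8) with $\sigma=\varepsilon$ to operations 1 and 2, and apply (9) to operation 3. If $\sum'$ denotes the sum over the generators of the first type, the endpoint $x(T)$ of the new process satisfies
$$g(x(T))+\varepsilon{\sum}'\theta_jk_j=\varepsilon\Big(\sum_j\theta_jk_j-\bar\alpha-\bar\beta\Big)+o(\varepsilon)=\varepsilon\zeta+o(\varepsilon),$$
uniformly in $\zeta$. By Brouwer's theorem, for small $\varepsilon$ the left side equals $-\varepsilon re_0/2$ for some $\zeta$. That process is admissible and has a smaller cost. This contradiction proves the claim.

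By separation, there is $\lambda\ne0$ with $\langle\lambda,k\rangle\ge0$ on $\mathcal K$ and $\langle\lambda,\bar\alpha+\bar\beta\rangle\le0$. It follows that $\langle\lambda,\bar\alpha\rangle=\langle\lambda,\bar\beta\rangle=0$. Put $p=-P^*\lambda$. The first two types of generators give the signs of the multipliers and (a).

Under the hypothesis of (b), we have $\mathbf H(0)=-\inf_v\langle\lambda,\alpha(v)\rangle$. This infimum is nonnegative, and it is at most $\langle\lambda,\bar\alpha\rangle=0$. This proves (b). The same argument with $\beta$ proves (c).

**Step 2: Conservation (Theorems 2.2 and 2.5).** Let $H$ be $k$-smooth along the extremal. For small $h$, every segment $[z(t),z(t+h)]$ lies in the neighborhood where $H$ is $C^{k-1,1}$. On such a segment the trapezoidal error in (5) is at most $C|z(t+h)-z(t)|^k$. Hence
$$\operatorname{osc}E_h\le\frac Ch\int_0^{T-h}|z(t+h)-z(t)|^k\,dt .\tag{10}$$
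Together with Proposition 3.1 and Theorem 2.1(b), this proves the assertions of Theorem 2.2 that assume (1).

Now let $S$ be a group, and put $\mathcal S(t)=(S(t),S^*(-t))$. The extremal is a mild solution for the group $\mathcal S$, with nonlinearity $(H_p,-H_x)$. Apply Gronwall's inequality, forward and backward in time, to $z(\cdot+h)-z(\cdot)$. Start from $t_0$ if $t_0<T$, and from $T-h$ if $t_0=T$. We obtain
$$\sup_t|z(t+h)-z(t)|\le C\big(|\mathcal S(h)z(t_0)-z(t_0)|+h\big).$$
So (2) implies (1), also along a sequence. This completes the proof of Theorem 2.2.

Under $(\mathbf A_3)$, the maximum condition gives
$$e(t,s)\ge-C|x(s)-x(t)|\,|x(s)-x(t)|_{-1}$$
for almost every $t$ and all $s$. The function $x$ is uniformly continuous, and $(\nu-A)^{-1}x$ is Lipschitz. So both $e(t,t+h)$ and $e(t+h,t)$ are at least $-o(h)$, uniformly in $t$. By (4),
$$E_h^+(T-h)-o(1)\le E_h^+(t)\le E_h^+(0)+o(1),$$
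$$E_h^-(0)-o(1)\le E_h^-(t)\le E_h^-(T-h)+o(1).$$
By Proposition 3.1, the first line gives $\mathbf H(T)\le\mathbf H(0)$ and the second gives the reverse inequality. Both $E_h^\pm$ then converge uniformly to the common value. This proves Theorem 2.5.

**Step 3: Conditions on the target (Theorem 2.3).** Put $\zeta=\bar x(\bar T)$ and $\Delta_h=S(h)-I$. Recall that $p(\bar T)+M\zeta=Mx_1$.

In case (a), one of $\zeta$ and $p(\bar T)$ belongs to $D(A)=D(A^*)$. Hence
$$|\Delta_h\zeta|+|\Delta_hp(\bar T)|\le C(\omega(h)+h).$$
So (2) holds at $\bar T$ along a sequence, and Theorems 2.2 and 2.1(b) give $\mathbf H(\bar T)=\mathbf H(0)=0$.

In case (b), fix $v\in U$. On $[0,\bar T]$ consider the controls $u^\pm(t)=\bar u(t\pm h)$, completed by $v$ where this formula is undefined. Since $x_0\in D(A)$, any trajectory is within $O(h)$ of $x_0$ at time $h$. Gronwall's inequality therefore gives $x^\pm(t)=\bar x(t\pm h)+O(h)$ wherever both sides are defined. Consequently
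$$x^\pm(\bar T)=S(\pm h)\zeta+O(h),$$
and the integral costs differ from the optimal one by $O(h)$.

As $S$ is unitary, $(\mathbf G)$ yields
$$c_0|\Delta_h\zeta|^2\le M\langle\zeta-S(\pm h)\zeta,\,x_1\rangle+Ch .$$
Add these two inequalities and use $2I-S(h)-S(-h)=\Delta_h^*\Delta_h$. We get
$$2c_0|\Delta_h\zeta|^2\le M|\Delta_h\zeta|\,\omega(h)+Ch .$$
Thus $|\Delta_h\zeta|\le C(\omega(h)+h^{1/2})=o(h^{1/3})$. The same bound holds for $p(\bar T)=M(x_1-\zeta)$, and Theorem 2.2 applies.

**Step 4: Sharpness (Theorem 2.4).** For (a) and (b), put $\Gamma(t)=S_0(t)w$ on $I=[1-2\delta,1+2\delta]$. Then $|\Gamma(t)-\Gamma(s)|=\omega(|t-s|)$. For small $\delta$, the corresponding part of Proposition 4.2 applies, with $\beta=1/\alpha$ in case (b). Let $K$ be the resulting function.

Take a smooth $\chi$ supported in $[1-\delta,1+\delta]$ with $\int\chi=1$, and set
$$R(\tau,\xi)=\chi(\tau)\big(\tau-K(\xi/\sin\tau)\big).$$
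For $|h|\le\delta$ and $t$ in the support of $\chi$, we have $K(\Gamma(t-h))=t-h$ and $\nabla K(\Gamma(t-h))=0$. Hence (6) holds with $\psi=\chi$. Proposition 4.1 now proves (a) and (b).

For (c), let $Y$ be complex $\ell^2$ with the real inner product $\langle a,b\rangle=\operatorname{Re}\sum\bar a_jb_j$, where the bar denotes conjugation. Put
$$(A_0\xi)_j=i2^j\xi_j,\qquad w_j=2^{-j/3},\qquad K(\xi)=\sum_{j\ge0}\operatorname{Im}\big(\xi_j^2\,\overline{\xi_{j+1}}\big),$$
and let $\xi_1=S_0(\pi/2)w$ be the target. Then
$$\omega(h)^2=\sum_j2^{-2j/3}|e^{i2^jh}-1|^2\asymp h^{2/3},$$
and $w\in D(|A_0|^\alpha)$ exactly when $\alpha<1/3$.

The function $K$ is a continuous cubic polynomial, invariant under $S_0$. Its derivative at $w$ is
$$\langle\nabla K(w),\eta\rangle=\sum_{j\ge0}2w_jw_{j+1}\operatorname{Im}\eta_j-\sum_{j\ge1}w_{j-1}^2\operatorname{Im}\eta_j=2^{2/3}\operatorname{Im}\eta_0 ,$$
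because $2w_jw_{j+1}=w_{j-1}^2$ for $j\ge1$. Thus $v=\nabla K(w)=2^{2/3}ie_0$, where $e_0$ is the first basis vector. It lies in $D(A_0^2)$, and for $0\le\rho\le1$
$$K(\rho w)=0,\qquad\nabla K(\rho w)=\rho^2v,\qquad\langle v,w\rangle=0,\qquad\langle A_0v,w\rangle\ne0.\tag{11}$$
Here $\langle A_0v,w\rangle=-2^{2/3}$.

Set
$$R(\tau,\xi)=K(\xi)-\langle S_0(\tau)v,\xi\rangle\sin^2\tau .\tag{12}$$
For $y=w\sin t+\eta$, invariance of $K$ and (11) give
$$R(t,S_0(t-h)y)=K(y)-\langle S_0(h)v,y\rangle\sin^2t=-h\langle A_0v,w\rangle\sin^3t+O(h^2+|\eta|^2).$$
This is (6), with $c=\frac23\,2^{2/3}$.

The function $R$ is a cubic polynomial in $\xi$ whose coefficients are trigonometric polynomials in $\tau$, so it is real analytic. The components $\bar\xi(t)=S_0(t)w\sin t$ and $p_\xi(t)=S_0(t)w\cos t$ are $1/3$-Hölder, and the scalar components are Lipschitz. Proposition 4.1 completes the proof. ∎

**REMARK 5.1** The last argument uses only (11), the inclusion $v\in D(A_0^2)$, the invariance of $K$ and the Lipschitz continuity of $\nabla K$ on bounded sets. These also hold for the transport equation $\xi_t+\xi_s=u$ in $L^2(\mathbb R/2\pi\mathbb Z)$. Take
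$$w(s)=\sin(s/2)\quad(|s|<\pi),\qquad K(\xi)=\int\kappa(\xi(s))\,ds,$$
where $\kappa$ is smooth, has compact support, and equals $r^3/3$ for $|r|\le1$. The function $w$ has one jump, while $v=w^2=(1-\cos s)/2$ is analytic and $\langle A_0v,w\rangle=-4/3$. So (12) defines an anomalous problem with a local cost, in which $\mathbf H(0)=0$ and $\mathbf H(\bar T)=8\varepsilon/9$.
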